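# Self-Healing Consensus Subject to Privacy Constraints: The Cost in Memory and Bit-Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider consensus on a known, strongly connected digraph. The agents have finitely many possible initial states, a common clock, private randomness, and no shared key. Colluding adversaries intercept each broadcast independently with probability $\gamma$. We ask whether the consensus value can remain protected forever if the network must also *heal*: after any corruption of the agents' memories, the expected disagreement must decay like $\eta^t$. This is possible, but not deterministically and not with bounded memory. We determine how the number of memory configurations must grow with time. The infimum of its polynomial growth exponent, over all finite bit-rates, is exactly $\ln\eta/(\nu\ln\gamma)$, where $\nu$ is the least number of agents whose broadcasts cross a cut. We also show that the critical number of bits per broadcast is $\log_2(1/\eta)/(\nu\min\{1/2,1-\gamma\})$. Below it, the adversaries learn the consensus value almost surely. Above it, logarithmic memory gives protection arbitrarily close to perfect.

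## I. Introduction

Consensus protocols let a network of agents agree on a rendezvous point, an estimate, or a decision through local communication. The classical linear protocol [2] needs no special provision for transient faults. If a packet is garbled or a memory is overwritten, the iteration continues from the new state and the agents agree again. However, its agents broadcast their states, so an eavesdropper who catches one late packet essentially knows the outcome.

Maity and Tsiotras [1] proposed broadcasting state increments instead. Their innovation-communication consensus (ICC) algorithm is based on the idea that an eavesdropper who misses a packet carries the resulting error forever. The same is true of a legitimate neighbor: one garbled packet makes ICC diverge (Proposition 1). It is natural to ask whether this fragility belongs to ICC or to protection itself. Can a protocol forget its agents' errors without forgetting those of the eavesdroppers, and at what cost?

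### A. Previous Work

Much of the work on private consensus hides the individual initial states, for example by correlated noise [3] or by masks shared along links [4]. Hiding the final value from an intermittent eavesdropper was studied in [1], using an idea related to the state-secrecy codes of [5]. Maity and Mai [6] extended this approach to distributed optimization, against a parametrized family of estimators. Kennedy et al. [7] considered innovation coding for a remote estimator that loses packets and sends no acknowledgments. These works do not require recovery from corrupted memory.

Recovery from an arbitrary state is known as self-stabilization [8]. It has been combined with privacy against small sets of servers in shared storage [9]. Similarly, hot-pluggable averaging has been combined with privacy of the individual inputs [10]. We are not aware of earlier bounds on the memory or bit-rate that self-stabilization requires when the agreed value itself must be hidden.

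Several of our tools are classical. Lemma 2 adapts the cut-and-paste property of communication protocols [11], and Theorem 1 uses the logarithmic length of the longest run of successes [12]. The factor $1/2$ in our bit-rate threshold is analogous to the square-root bound for authentication codes [13]. Our constructions use masked tags as in [14], secrecy drawn from an eavesdropper's erasures as in [15], [16], and masks on links as in [4], [17]. The random Toeplitz argument in Lemma 4 is a secrecy counterpart of the anytime codes of [18].

### B. Motivation and Contribution

A network that heals must keep checking that its agents agree, even if no fault ever occurs. Each check spends some shared secrecy, and the packets that the adversaries miss replenish it. By time $k$, however, the adversaries will have heard every packet across some cut for an order of $\log k$ consecutive rounds. The agents must survive these stretches on the secrecy they have stored.

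We make this argument exact, for a finite set of initial states, a common clock, and adversaries who pool their observations. First, we prove a memory lower bound for every protocol, linear or not. In particular, no deterministic or bounded-memory protocol can both heal and be protected. Second, we construct protocols that approach the bound on every strongly connected digraph, using packets of a sufficiently large fixed size. Third, we find the bit-rate threshold for healing at a given rate with protection, leaving open only the case of equality. Our protocols are protected against all estimators, whereas the analyses in [1], [6] concern particular ones.

Sections II and III give the model. Section IV contains the memory lower bound, and Section V the matching construction. Section VI treats limited data-rates, Section VII gives an example, and Section VIII concludes. All proofs are in the Appendix.

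## II. Background and Preliminaries

Logarithms are to base 2 unless written $\ln$.

### A. Consensus Protocols

Let $\mathcal G$ be a strongly connected digraph without self-loops on $\mathcal V=\{1,\dots,N\}$, where $N\ge2$. The initial states form a vector $x_0\in X^N$, where $X\subset\mathbb R$ has $Q\geq2$ elements and is finite, as it is after the initial quantization in [1]. The desired consensus value is $c(x_0)$, where $c:X^N\to X$ satisfies $c(v,\dots,v)=v$. A rounded weighted average is one example.

Each agent has a *memory*, initialized as a function of its own initial state. In round $k=0,1,\dots$, it does the following:

1. It draws a private random variable with finitely many values.
2. It broadcasts a $b$-bit packet, which depends on its memory and on this draw, to its outgoing neighbors.
3. It updates its memory using the draw and the packets received.

Its state $x_i(k)\in[\min X,\max X]$ is a function of its memory. All these rules may depend on $i$, $k$, and $\mathcal G$. Thus the clock and the public program are reliable and are not counted as memory. We write $b=\infty$ if packets are unrestricted.

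The rules form a *consensus protocol* if, without faults, $x_i(k)\to c(x_0)$ almost surely for all $i$ and $x_0$.

A *configuration* specifies the memory contents of all agents. For $S\subseteq\mathcal V$, let $M_S(k)$ be the number of joint memory contents that the agents in $S$ can have at time $k$ in fault-free runs. Together, these agents need at least $\log M_S(k)$ bits. The *memory exponent* of a protocol is
$$\limsup_{k\to\infty}\frac{\log M_{\mathcal V}(k)}{\log k}.$$

### B. Cuts

A *cut* is a nonempty proper subset $S\subset\mathcal V$. Its boundary $\partial S$ consists of the agents, on either side, that have an outgoing neighbor on the other side. Define
$$\nu=\min_S|\partial S|.$$
This equals $2$ for a directed ring, $3$ for an undirected ring with $N\ge3$, and $N$ for a complete graph. In these three cases every single agent forms a minimizing cut.

## III. Consensus in the Presence of Adversaries and Faults

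### A. Eavesdropping Model

As in [1], each broadcast is intercepted independently with probability $\gamma\in(0,1)$. The *pattern* of interceptions is independent of the run and unknown to the agents. The adversaries know the protocol and pool their observations. Their *view* consists of the pattern and all intercepted packets, over infinite time.

**Definition 1.** A consensus protocol is *$\epsilon$-protected* if, without faults, every estimator $\hat c$ based on the view satisfies
$$\mathbb E(c(x_0)-\hat c)^2\ge\epsilon\operatorname{Var}c(x_0)$$
under every prior on $x_0$. It is *exposed* if the laws of the fault-free view under $x_0$ and $x_0'$ are mutually singular whenever $c(x_0)\ne c(x_0')$.

The value $\epsilon=1$ would mean that the view is useless for estimating $c(x_0)$. For an exposed protocol, the posterior mean under the uniform prior converges to $c(x_0)$ almost surely as observations accumulate. The mean-square error in estimating the agents' states then tends to zero for every $x_0$. Hence an exposed protocol is asymptotically $0$-protected in the sense of [1].

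Write $\operatorname{ov}(P,P')=1-\operatorname{TV}(P,P')$ for the overlap of two laws, where TV is the total variation distance.

**Lemma 1.** If the views under any two initial vectors have overlap at least $\omega$, then the protocol is $\omega^2$-protected.

*Proof.* See Appendix A.

**Remark 1.** The adversaries in [1] estimate separately. Pooling is essential to our lower bounds. With two agents, for instance, each could encrypt its state with a pad just sent by the other, and neither stream alone would reveal anything. The lower bounds need pooling only among the adversaries assigned to one boundary $\partial S$.

### B. Self-Healing

Let $D(k)=\max_{i,j}|x_i(k)-x_j(k)|$.

**Definition 2.** A protocol *heals with profile $\varphi$* if
$$\mathbb E D(k+t)\le\varphi(t),\qquad t\ge0,$$
whenever it is started at any time $k$ from any configuration and no further faults occur. It is *self-healing* if $\varphi(t)\to0$. It is *$\eta$-healing*, for $\eta\in(0,1)$, if one can take $\varphi(t)=C\eta^t$ for some constant $C$.

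Throughout, $\theta=\log(1/\eta)$.

Classical consensus, with states in $[\min X,\max X]$, heals at every rate $\eta$ larger than the second-largest eigenvalue modulus of its matrix $L$. ICC behaves differently.

**Proposition 1.** Consider ICC with positive link weights. If one received packet is altered by a nonzero amount, the states become unbounded and $D(k)$ does not tend to zero.

*Proof.* See Appendix B.

## IV. Self-Healing with Little Memory Is 0-Protected

The following lemma turns healing into a statement about what can be overheard across a cut. A *window* is an interval of consecutive rounds.

**Lemma 2.** Suppose a protocol heals with profile $\varphi$. Fix a cut $S$, real numbers $c\ne c'$, and a window of $w$ rounds. Put $\tau=|c-c'|/3$, and let $\Pi$ denote the packets of $\partial S$ in the window.

Consider two finitely supported laws for the starting configuration. Assume that, under each, the memories on the two sides of the cut are independent. Let $p(\pi)$ be the probability, under the first law, that $\Pi=\pi$ and all states end the window within $\tau$ of $c$. Define $p'(\pi)$ similarly, using the second law and $c'$. Then
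$$\sum_\pi\sqrt{p(\pi)p'(\pi)}\le\delta_w:=\varphi(w)/\tau. \tag{1}$$

*Proof.* See Appendix C.

Define
$$\alpha=\frac{\theta}{\nu\log(1/\gamma)}=\frac{\ln\eta}{\nu\ln\gamma}.$$

**Theorem 1.** Let $b\le\infty$. An $\eta$-healing consensus protocol is exposed if some cut $S$ satisfies
$$\limsup_{k\to\infty}\frac{\log M_S(k)}{\log k}<\frac{\theta}{|\partial S|\log(1/\gamma)}. \tag{2}$$
In particular, it is exposed if its memory exponent is less than $\alpha$.

**Corollary 1.** Let $b\le\infty$. A self-healing consensus protocol is exposed in each of the following cases:

1. It is deterministic.
2. Some agent has bounded memory.
3. It heals within a fixed time, that is, $\varphi(w)=0$ for some $w$.

*Proof.* Both results are proved in Appendix D.

**Remark 2.** The lower bounds hold for any real-valued $c$, so they also cover unrounded averages. They use healing only from configurations that splice two fault-free runs along a cut. Such configurations can be produced by corrupting packets on the crossing links alone.

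## V. A Check-and-Repair Scheme

### A. The Algorithm

Each agent holds a value $v_i\in X$, which is its state and initially equals its initial state. Some agents are designated as *sources*, and each source has an *audience* of other agents. Time is divided into blocks of $B$ rounds, indexed by $j=0,1,\dots$.

Fix integers $\lambda'\ge\lambda\ge\log Q$ and $T\ge1$, a number $\beta\in(0,1]$, and binary $\lambda\times\lambda'$ matrices $H_0,H_1,\dots$. Identify $\mathbb F_2^\lambda$ with the field of $2^\lambda$ elements, and fix an injection $\iota:X\to\mathbb F_2^\lambda$. Let $a(r)$ be the first $\lambda$ bits of a string $r$, and put
$$\ell_j=\lfloor\beta\log(j+1)\rfloor.$$

In block $j$, a source with value $v$ draws a uniform string $r_j\in\mathbb F_2^{\lambda'}$ and forms the *tag*
$$z_j=\iota(v)a(r_j)+H_0r_j+K_j,\qquad K_j=\sum_{d=1}^{\ell_j}H_dr_{j-d}. \tag{3}$$
Strings drawn before the latest repair are omitted from $K_j$.

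Old strings are not stored. Instead, the source and each member of its audience keep their own partial sums for the upcoming $K_{j'}$. In block $j$, only indices $j'\ge j$ with $j'-\ell_{j'}\le j$ are needed. These partial sums occupy
$$\lambda\beta\log(j+1)+O(1) \tag{4}$$
bits for each source that an agent tracks.

**Algorithm 1: Check and repair (block $j$).**

1. Clear all registers except the values and the partial sums.
2. Each source delivers $r_j$ and then $z_j$ to its audience.
3. Each audience member evaluates (3) with its own value and partial sum. It raises a flag if the result differs from $z_j$.
4. Each source and its audience add $H_dr_j$ to the partial sum for $K_{j+d}$ whenever $1\le d\le\ell_{j+d}$.
5. The agents compute the OR of all flags by flooding. An outcome of $1$ is an *alarm*.
6. After an alarm, they *repair*: they flood all values, set $v_i\leftarrow c(v_1,\dots,v_N)$, and zero the partial sums. Otherwise, they send the same number of zero bits.

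Steps 5 and 6 require $n_c=(N-1)(1+N\lceil\log Q\rceil)$ *control bits* per agent. Each control bit is sent as $T$ random shares, in $T$ separate rounds, chosen uniformly subject to their XOR being that bit. Malformed entries are read as a fixed element of $X$.

Apart from the partial sums, all registers have constant size.

### B. Healing and Secrecy

We use two implementations of Step 2. The properties required of them are as follows.

**(A1)** If the values are not all equal, at least $\mu\geq1$ sources have an audience member whose value differs from the source's.

**(A2)** For each source, the pattern in a block determines a set of *revealed* coordinates of its string and tag. These sets have the same law for all sources and blocks. Given the pattern, strings, and tags, the observations in Step 2 are generated with fresh randomness from the pattern and the revealed coordinates alone.

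**(A3)** Let $o$ count the revealed coordinates of a tag, and let $u$ count the unrevealed coordinates of the corresponding string. Then $\mathbb E\,2^{s(o-u)}\le\rho$ for some $s\in(0,1]$.

**Lemma 3.** Under (A1), Algorithm 1 is a consensus protocol. It is $\eta$-healing if $\mu\lambda/B\ge\theta$.

*Proof.* See Appendix E.

**Lemma 4.** Assume (A1)–(A3), and suppose $2^{1+1/\beta}\rho\le\zeta\le1/2$. Set
$$\Delta=2^{-\lambda}+Nn_c\gamma^T+16NQ\zeta. \tag{5}$$
The matrices $H_d$ can be chosen so that the following holds. Suppose the configuration is overwritten at $f\ge0$ prescribed block boundaries, in a manner that may depend on the past. Then the view is within total variation distance $(f+1)\Delta$ of a fixed law, which depends on neither $x_0$ nor the faults.

*Proof.* See Appendix F.

Thus the scheme heals from faults at arbitrary times. It also retains its secrecy after faults between blocks, at a cost of at most $\Delta$ per fault.

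### C. Attaining the Memory Bound

To minimize memory, we use a single source whose audience is the whole network. Its string is delivered so that the adversaries learn nothing about it unless they overhear an entire cut for most of the block.

**Theorem 2 (Main Result).** For every strongly connected $\mathcal G$, every $\gamma,\eta,\epsilon\in(0,1)$, and every $\alpha'>\alpha$, there are a finite $b$ and an $\eta$-healing, $\epsilon$-protected consensus protocol such that:

1. $M_{\mathcal V}(k)=O(k^{\alpha'})$;
2. each agent uses at most $\alpha'\log k+O(1)$ bits of memory at time $k$.

Consequently, the infimum of the memory exponent over all $\eta$-healing, $\epsilon$-protected protocols with finite bit-rate is exactly $\alpha$.

*Proof.* See Appendix G.

If a single agent forms a minimizing cut, Theorem 1 shows that $\alpha$ is also the optimal coefficient of $\log k$ for the largest individual memory.

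**Remark 3.** Either requirement alone can be met with $b=1$ and bounded memory. Repeating the repair step forever heals within a fixed time. Performing it once, with $T$ large, and then remaining silent gives any protection level $\epsilon<1$.

## VI. Consensus with Limited Data-Rate

The packet size in Theorem 2 depends on $\alpha'$ and $\epsilon$. We now fix $b$ and define
$$b^*=\frac{\log(1/\eta)}{\nu\min\{1/2,\,1-\gamma\}}. \tag{6}$$

**Theorem 3.** If $b<b^*$, every $\eta$-healing consensus protocol is exposed, regardless of its memory.

*Proof.* See Appendix H.

**Theorem 4.** If $b>b^*$, then for every $\epsilon\in(0,1)$ there is an $\eta$-healing, $\epsilon$-protected consensus protocol with $b$-bit packets and $O(\log k)$ bits of memory per agent.

*Proof.* See Appendix I.

The construction explains the two terms in (6). A tag must be accompanied by a random challenge of the same length, so tags can occupy at most half of the transmitted bits. Tags also spend secrecy, which is replenished only by the fraction $1-\gamma$ of bits that the adversaries miss. For $\gamma\le1/2$, the first restriction decides, and the threshold does not depend on $\gamma$.

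## VII. An Example

The network simulated in [1] is a directed ring of 25 agents. The table evaluates our formulas for this ring and for the complete graph, with $\eta=1/4$.

| Network | $\gamma$ | $\nu$ | Memory exponent $\alpha$ | Threshold $b^*$ |
|---|---|---|---|---|
| Directed ring | 0.1 | 2 | 0.30 | 2 |
| Directed ring | 0.5 | 2 | 1 | 2 |
| Directed ring | 0.9 | 2 | 6.58 | 10 |
| Complete graph | 0.5 | 25 | 0.08 | 0.16 |

On the ring with $\gamma=0.5$, one-bit packets expose the consensus value, while three-bit packets suffice for any $\epsilon<1$. At every bit-rate, each agent of a protected protocol needs at least $(1-o(1))\log k$ bits of memory at infinitely many times $k$.

Note that $\eta$ describes the tail of the recovery time. The constant $C$ in our constructions depends on the block length and can be large.

## VIII. Conclusion

With finitely many initial states and a common clock, consensus can be both self-healing and protected against colluding intermittent eavesdroppers. The combination requires randomization and unbounded memory. We found the optimal memory exponent over all finite bit-rates, and the bit-rate threshold, on every strongly connected digraph. The case $b=b^*$ and the exact memory exponent at a fixed $b>b^*$ remain open. It would also be useful to have explicit matrices $H_d$, since ours are obtained by a probabilistic argument.

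## Appendix A: Proof of Lemma 1

Fix a prior $q$. Let $p_x$ be the density of the view under $x_0=x$ with respect to a common dominating measure, and let $\bar p=\sum_xq(x)p_x$. The minimum mean-square error equals
$$\frac12\sum_{x,x'}q(x)q(x')\big(c(x)-c(x')\big)^2\int\frac{p_xp_{x'}}{\bar p}.$$
For $x,x'$ in the support of $q$, Cauchy–Schwarz and $\int\bar p=1$ give
$$\int\frac{p_xp_{x'}}{\bar p}\ge\Big(\int\sqrt{p_xp_{x'}}\Big)^2\ge\omega^2.$$
Replacing each integral by $1$ in the first expression gives $\operatorname{Var}c(x_0)$. ∎

## Appendix B: Proof of Proposition 1

In ICC, agent $i$ reconstructs $x_j$ by summing the increments received from $j$. An error $d\ne0$ in one increment therefore persists. From then on,
$$x(k+1)=Lx(k)+\kappa_{ij}d\,\mathbf e_i,$$
where $\kappa_{ij}>0$ is the link weight, $L$ is the irreducible row-stochastic consensus matrix, and $\mathbf e_i$ is the $i$th unit vector.

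The left Perron vector $w_\ell$ of $L$ is positive. Hence $w_\ell^{\mathsf T}x(k)$ changes by the same nonzero amount in every round, and the states are unbounded.

If $D(k)\to0$, then $(L-I)x(k)\to0$, so $x(k+1)-x(k)\to\kappa_{ij}d\,\mathbf e_i$. The entries of this limit are not all equal, which contradicts $D(k)\to0$. ∎

## Appendix C: Proof of Lemma 2

Given $\pi$, run the agents of $S$ in isolation, feeding them the packets that $\pi$ prescribes for $\partial S\setminus S$. Let $f(\pi)$ be the probability, under the first starting law, that they emit the packets prescribed for $\partial S\cap S$ and end within $\tau$ of $c$. Define $\bar f(\pi)$ in the same way for the other side. Define $f'$ and $\bar f'$ using the second law and $c'$.

By induction on the rounds, $\Pi=\pi$ holds in the network exactly when both isolated runs emit the prescribed packets. The two sides have independent memories and random draws, so $p=f\bar f$ and $p'=f'\bar f'$.

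Now start $S$ from the first law and its complement, independently, from the second. Then $\sum_\pi f\bar f'$ is the probability that $S$ ends within $\tau$ of $c$ and its complement within $\tau$ of $c'$. On this event the disagreement is at least $\tau$. Markov's inequality gives $\sum_\pi f\bar f'\le\delta_w$. Similarly, $\sum_\pi f'\bar f\le\delta_w$. Therefore
$$\sum_\pi\sqrt{pp'}=\sum_\pi\sqrt{f\bar f'}\sqrt{f'\bar f}\le\delta_w$$
by Cauchy–Schwarz. ∎

## Appendix D: Proof of Theorem 1 and Corollary 1

Fix initial vectors with consensus values $c\ne c'$, and let $P,P'$ be the laws of their fault-free runs. For a window starting at time $k$, let $G$ be the event that all states end it within $\tau$ of $c$. Define $G'$ using $c'$. By almost sure convergence,
$$P(G^c)+P'(G'^c)\le e(k)$$
for a nonincreasing function $e(k)\to0$ that does not depend on the window length.

Put $\bar p(\pi)=P(\Pi=\pi,G)$ and $\bar p'(\pi)=P'(\Pi=\pi,G')$. The laws of $\Pi$ satisfy
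$$\operatorname{ov}(P_\Pi,P'_\Pi)\le\sum_\pi\sqrt{\bar p(\pi)\bar p'(\pi)}+e(k). \tag{7}$$

Condition on the joint memory $\sigma$ of $S$ at time $k$. The two sides are then independent, since one is constant. Thus
$$\bar p=\sum_\sigma P(\sigma)p_\sigma,\qquad \bar p'=\sum_{\sigma'}P'(\sigma')p'_{\sigma'}, \tag{8}$$
and each pair $p_\sigma,p'_{\sigma'}$ satisfies (1). Subadditivity of the square root gives
$$\sum_\pi\sqrt{\bar p\bar p'}\le\delta_w\sum_{\sigma,\sigma'}\sqrt{P(\sigma)P'(\sigma')}\le M_S(k)\delta_w. \tag{9}$$

Given a list of windows, the adversaries can select the first in which every packet of $\partial S$ is intercepted. This selection depends only on the pattern. Hence the overlap of their views is at most the probability that no window is selected, plus the largest overlap (7) on the list.

*Theorem 1.* Let $\alpha_S$ be the right side of (2). Choose $0<\alpha_1<\alpha_2<\alpha_S$ with $M_S(k)=O(k^{\alpha_1})$. Take $\lfloor n/w\rfloor$ disjoint windows in $[n,2n)$, of length $w=\lceil\alpha_2(\log n)/\theta\rceil$. Each is fully intercepted, independently, with probability
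$$\gamma^{|\partial S|w}\ge\gamma^{|\partial S|}n^{-\alpha_2/\alpha_S}.$$
Since $\alpha_2<\alpha_S$, some window is selected with probability tending to one. By (7) and (9), each window has overlap at most $O(n^{\alpha_1-\alpha_2})+e(n)$. Letting $n\to\infty$ shows that the views have overlap zero. The last assertion follows from $M_S\le M_{\mathcal V}$.

*Corollary 1.* For fixed $w$, almost surely one of the consecutive windows of length $w$ after time $n$ is fully intercepted. The overlap of the views is therefore at most
$$\sup_{k\ge n}M_S(k)\delta_w+e(n).$$
In case 1, $M_S(k)\le Q^N$. In case 2, take $S$ to be the agent with bounded memory. In both cases, let $n\to\infty$ and then $w\to\infty$. In case 3, choose $w$ with $\delta_w=0$, so that the right side of (9) vanishes for all $k$. ∎

## Appendix E: Proof of Lemma 3

Suppose the values are not all equal at the start of a block. Consider a source with value $v$ and an audience member with value $\tilde v\ne v$. The check passes only if
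$$\big(\iota(v)-\iota(\tilde v)\big)a(r_j)=\tilde K_j-K_j,$$
where $\tilde K_j$ is the member's copy. The right side is fixed at the start of the block, so this event has probability $2^{-\lambda}$.

Different sources draw independent strings. By (A1), the probability of no alarm is at most $2^{-\mu\lambda}$.

Without an alarm, the values do not change. An alarm makes them all equal. Values that are equal at a block boundary never change again, since $c(v,\dots,v)=v$. It follows that a fault-free run converges almost surely to $c(x_0)$.

Any $t$ consecutive rounds contain at least $t/B-2$ complete blocks, and Step 1 clears any corrupted working registers. Hence
$$\mathbb ED(k+t)\le(\max X-\min X)\,2^{-\mu\lambda(t/B-2)}.$$
This is at most $C\eta^t$ when $\mu\lambda/B\ge\theta$. ∎

## Appendix F: Proof of Lemma 4

**Step 1: choosing the matrices.** Let $A_v$ be the binary matrix of the linear map $r\mapsto\iota(v)a(r)$. Consider one source and $d+1$ consecutive blocks, relabeled $0,\dots,d$.

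Let $E(d,v)$ be the event, determined by the pattern, that there are $y_0,\dots,y_d\in\mathbb F_2^\lambda$ with the following properties:

- Each $y_j$ is supported on the revealed coordinates of the tag of block $j$.
- $y_d\ne0$.
- For each $l=0,\dots,d$, the row vector
$$y_l^{\mathsf T}A_v+\sum_{j=l}^dy_j^{\mathsf T}H_{j-l} \tag{10}$$
vanishes on the unrevealed coordinates of $r_l$.

Draw the $H_d$ independently and uniformly. Fix the pattern and the vectors $y_j$, and examine (10) in the order $l=d,d-1,\dots,0$. Each expression contains the term $y_d^{\mathsf T}H_{d-l}$, whose matrix occurs in no earlier expression and in no other term. Since $y_d\ne0$, these row vectors are independent and uniform.

They therefore vanish as required with probability $2^{-\sum_lu_l}$. There are at most $2^{\sum_jo_j}$ choices of the $y_j$. Using $\min\{1,x\}\le x^s$ and the independence of the blocks, we obtain
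$$\mathbb E_H\,\mathbb P(E(d,v))\le\mathbb E\,2^{s\sum_j(o_j-u_j)}\le\rho^{d+1}.$$

By Markov's inequality, the bound
$$\mathbb P(E(d,v))\le2Q(2\rho)^{d+1} \tag{11}$$
fails for a given $(d,v)$ with probability at most $2^{-d-2}/Q$ over the matrices. These probabilities sum to $1/2$. Fix matrices for which (11) holds for all $d$ and $v$.

**Step 2: a stretch between repairs.** Consider a finite or infinite stretch of blocks beginning at $j_0$, with no repair before its last block. Suppose the source has a fixed value $v$ and fixed initial partial sums.

Given the pattern and the revealed string bits, the revealed tag bits are affine functions of the unrevealed string bits of this stretch. If their linear parts are linearly independent, all revealed bits are independent and uniform.

Otherwise, there is a finite linear dependence. Let $m$ be its last block, and put $d=\min\{m-j_0,\ell_m\}$. Since $\beta\le1$, the sequence $j-\ell_j$ is nondecreasing. Thus, for $m-d\le l\le j\le m$, we have $j-l\le\ell_j$, and the term $H_{j-l}r_l$ is present in $z_j$. Restricting the dependence to the strings $r_{m-d},\dots,r_m$ shows that $E(d,v)$ occurs on those blocks.

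At most $2^{(d+1)/\beta}$ indices $m$ have $\ell_m=d$. By (11), the probability of any dependence is at most
$$2Q\sum_{d\ge0}\big(1+2^{(d+1)/\beta}\big)(2\rho)^{d+1}\le4Q\sum_{d\ge0}\zeta^{d+1}\le8Q\zeta. \tag{12}$$

**Step 3: a run from an arbitrary configuration.** Define the *ideal view* by making all strings and tags independent and uniform, and all control bits zero. It is independent across blocks.

Start the actual protocol from a fixed configuration at the beginning of block $j_0$. We define a deterministic index $j^*\le\infty$ as follows.

- If the values are not all equal, let $j^*=j_0$, and modify the run by forcing a repair in this block. By Appendix E, this changes the run with probability at most $2^{-\lambda}$.
- If the values are equal, a check fails only when two copies of $K_j$ differ. The same increments are added to all copies, so their differences are determined by the starting configuration. Let $j^*$ be the block of the first alarm, or $\infty$ if there is none.

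After block $j^*$, the values and the copies agree, and there are no more alarms. Thus the run consists of at most two stretches of the kind considered in Step 2. The tags of different sources and stretches depend on disjoint sets of strings. All control bits outside block $j^*$ are zero.

Call a pattern *good* if it creates no dependence for any source in either stretch, and misses at least one share of every control bit in block $j^*$. By (12), a pattern fails to be good with probability at most $16NQ\zeta+Nn_c\gamma^T$.

Given a good pattern, the revealed string and tag bits are independent and uniform. The intercepted shares in block $j^*$ are also independent and uniform, whatever the control bits are. By (A2), the conditional law of the view is exactly the ideal one. The actual view is therefore within $\Delta$ of the ideal view.

Finally, apply this conclusion at time zero and after each fault, conditionally on the past. The total variation errors add, giving $(f+1)\Delta$. ∎

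## Appendix G: Proof of Theorem 2

Let agent 1 be the only source, with all other agents as its audience. Then (A1) holds with $\mu=1$. For integers $n$ and $g\ge2$ to be chosen, set
$$B=n+2(N-1)+Tn_c,\qquad\lambda=\lceil\theta B\rceil,\qquad\lambda'=g\lambda,\qquad b=N^2\lambda'.$$

**Delivery.** For $n$ rounds, every agent broadcasts uniform random packets. The XOR of agent $i$'s packets is known to $i$ and its outgoing neighbors. From it, extract disjoint $\lambda'$-bit masks, one for each pair consisting of a link leaving $i$ and a target $t\ne1$.

Let $Y_i^t$ be the sum of the masks for target $t$ on all links entering or leaving $i$. Each mask occurs twice, so $\sum_iY_i^t=0$.

Every agent $i\ne t$ publishes $Y_i^t$, except that agent 1 publishes $Y_1^t+r_j$. All publications are flooded in $N-1$ rounds. Target $t$ recovers $r_j$ by adding $Y_t^t$ to their sum. The tag is flooded in another $N-1$ rounds.

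**What is revealed.** Call an agent *heard* if all its first $n$ packets in the block are intercepted. Call the block *open* if, for some cut $S$, every agent in $\partial S$ is heard. This has probability at most
$$p_0=2^N\gamma^{\nu n}.$$

If the block is not open, the links leaving unheard agents connect all of $\mathcal V$ when directions are ignored. Otherwise, a component would be a cut whose boundary is heard. The masks on these links are independent and uniform given the intercepted packets of the first $n$ rounds.

For each target $t$, choose a path of such links from $1$ to $t$. Adding a fixed string to the masks for $t$ along this path changes only $Y_1^t$ and the unpublished $Y_t^t$. It can therefore compensate for any change in $r_j$. So the joint law of the publications and the intercepted random packets does not depend on $r_j$.

Thus (A2) holds if we always reveal the tag, and reveal the string exactly when the block is open.

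**Parameters.** Choose $g$ so large that $g\alpha>1$ and $\alpha/(1-1/g)<\alpha'$. Put $s=\log(1/p_0)/(g\lambda)$. For fixed $T$, we have $s\to1/(g\alpha)$ as $n\to\infty$, so $s\in(0,1]$ for large $n$. Moreover,
$$\mathbb E\,2^{s(o-u)}\le2^{s\lambda}\big(p_0+2^{-sg\lambda}\big)=2p_0^{1-1/g}=:\rho.$$

Fix $T$ large and $\zeta$ small so that (5) gives $\Delta\le(1-\sqrt\epsilon)/2$ for all large $n$. Set $\beta=1/\log(\zeta/(2\rho))$, which lies in $(0,1]$ for large $n$.

Lemma 3 gives $\eta$-healing. By Lemma 4 with $f=0$, any two views have overlap at least $1-2\Delta$. Lemma 1 then gives $\epsilon$-protection. Finally,
$$\lambda\beta\longrightarrow\frac{\theta}{(1-1/g)\nu\log(1/\gamma)}<\alpha'\qquad(n\to\infty).$$

Fix $n$ large. By (4), each agent uses at most $\alpha'\log k+O(1)$ bits. In a fault-free run, all agents have identical partial sums, and their other registers have constant size. Hence $M_{\mathcal V}(k)=O(k^{\alpha'})$.

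An $\epsilon$-protected protocol is not exposed, so Theorem 1 supplies the matching lower bound. ∎

## Appendix H: Proof of Theorem 3

Use the notation of Appendix D, with $|\partial S|=\nu$ and $\delta_w=C2^{-\theta w}/\tau$. The hypothesis says that $\theta>\nu b/2$ or $\theta>(1-\gamma)\nu b$.

### Case 1: $\theta>\nu b/2$

By (1), every pair in (8) satisfies $\sum_\pi p_\sigma p'_{\sigma'}\le\delta_w^2$. Averaging gives $\sum_\pi\bar p\bar p'\le\delta_w^2$. There are at most $2^{\nu bw}$ transcripts, so
$$\sum_\pi\sqrt{\bar p\bar p'}\le2^{\nu bw/2}\delta_w.$$
For fixed $w$, fully intercepted windows occur arbitrarily late. By (7), the overlap of the views is at most $2^{\nu bw/2}\delta_w$. This tends to zero as $w\to\infty$.

### Case 2: $\theta>(1-\gamma)\nu b$

Suppose that the views are not mutually singular. Fix $\zeta\in(0,1/4)$, and take $w$ large enough that $\delta_w<\zeta$. Divide time into windows of length $w$. Let $\Pi_j$ be the packets of $\partial S$ in window $j$. Let $Z_j$ be the adversaries' observation of them, including the pattern. The laws of $Z=(Z_j)_{j\ge0}$ are not mutually singular either.

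**Step 1: conditioning on a prefix.** Let $\psi,\psi'\le2$ be the densities of these laws with respect to their average. In this paragraph, expectations refer to that average.

Put $\psi_J=\mathbb E[\psi\mid Z_{<J}]$. By martingale convergence, $\psi_J\to\psi$ almost surely and in $L^1$. Along a subsequence, therefore,
$$\mathbb E\big[|\psi-\psi_J|\,\big|\,Z_{<J}\big]\to0$$
almost surely, and likewise for $\psi'$. The set where $\psi\psi'>0$ has positive measure. At almost every point of this set, both conditional laws given $Z_{<J}$ approach the conditional average law in total variation along the subsequence.

Consequently, there is a prefix $Z_{<J}=z_0$, of positive probability under both laws, given which the laws of $Z$ are within $\zeta\gamma^{\nu w}$. From now on, condition $P$ and $P'$ on this prefix.

For $j\ge J$, window $j$ is fully intercepted with probability $\gamma^{\nu w}$, independently of $(Z_{<j},\Pi_j)$. Hence
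$$\operatorname{TV}\big(P_{Z_{<j},\Pi_j},P'_{Z_{<j},\Pi_j}\big)\le\zeta. \tag{13}$$
Almost sure convergence survives the conditioning. For all large $j$, the events $G,G'$ for window $j$ thus have probabilities at least $1-\zeta$ under their respective laws.

**Step 2: healing spends secrecy.** Define
$$\xi=\log\frac{P(\Pi_j\mid\Pi_{<j})}{P(\Pi_j\mid Z_{<j})},\qquad I_j=I(\Pi_j;\Pi_{<j}\mid Z_{<j}).$$
Since the pattern is independent of the run, $\mathbb E\xi=I_j$. Define $\xi'$ and $I'_j$ using $P'$.

Given $\Pi_{<j}=h$, the memories on the two sides are independent. Indeed, as in Appendix C, this event is the intersection of two events, one for each side's random draws. Lemma 2 therefore applies to
$$p_h(\pi)=P(\Pi_j=\pi,G\mid\Pi_{<j}=h)$$
and its primed counterpart, for any two pasts $h,h'$.

Let $F(z,\pi)=\mathbb E[\mathbf 1_G2^{-\xi/2}\mid Z_{<j}=z,\Pi_j=\pi]$. Since $p_h(\pi)\le P(\pi\mid h)$,
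$$F(z,\pi)=\sum_h\frac{P(h\mid z)\,p_h(\pi)}{\sqrt{P(\pi\mid z)P(\pi\mid h)}}\le\frac{\sum_hP(h\mid z)\sqrt{p_h(\pi)}}{\sqrt{P(\pi\mid z)}},$$
where terms of zero probability are omitted. Multiply by the primed inequality and use (1) to obtain
$$\sum_{z,\pi}\sqrt{P(z,\pi)P'(z,\pi)}\,F(z,\pi)F'(z,\pi)\le\delta_w\sum_z\sqrt{P(z)P'(z)}\le\delta_w. \tag{14}$$

Couple the two copies of $(Z_{<j},\Pi_j)$ maximally, and draw the remaining variables of the two runs conditionally independently. Let $W$ be the event that the copies coincide. Since $\min\{x,y\}\le\sqrt{xy}$, (14) gives
$$\mathbb E\big[\mathbf 1_{W\cap G\cap G'}\,2^{-(\xi+\xi')/2}\big]\le\delta_w.$$
By Markov's inequality and (13), for all large $j$,
$$\mathbb P\big(\xi+\xi'>2\log(\zeta/\delta_w)\big)\ge1-4\zeta.$$
Also, $\mathbb E2^{-\xi}\le1$, so the negative part of $\xi$ has mean at most $1/\ln2<2$. The same holds for $\xi'$. Thus, for all large $j$,
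$$I_j+I_j'\ge2(1-4\zeta)\log(\zeta/\delta_w)-4. \tag{15}$$

**Step 3: the supply of secrecy.** Let $R_j=H(\Pi_{<j}\mid Z_{<j})$, a finite nonnegative conditional entropy. For $j\ge J$, the expected number of missed bits of $\Pi_j$ is $(1-\gamma)\nu bw$. Hence
$$\begin{aligned}R_{j+1}&=H(\Pi_j\mid Z_{\le j})+H(\Pi_{<j}\mid\Pi_j,Z_{\le j})\\&\le(1-\gamma)\nu bw+R_j-I_j.\end{aligned}$$
The same inequality holds under $P'$. Summing over $j$ and using (15) yields
$$(1-4\zeta)\big(\theta w+\log(\zeta\tau/C)\big)-2\le(1-\gamma)\nu bw.$$
Divide by $w$, let $w\to\infty$, and then let $\zeta\to0$. This gives $\theta\le(1-\gamma)\nu b$, a contradiction. ∎

## Appendix I: Proof of Theorem 4

Let every agent be a source, with its outgoing neighbors as its audience. If the values are not all equal, take $S$ to be the set of agents holding the value $v_1$. Every agent in $\partial S$ has an audience member with a different value. Thus (A1) holds with $\mu=\nu$.

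Since $b>b^*$, there are positive integers $n_1,n_2$ with
$$\frac{\theta}{\nu b}<\frac{n_1}{n_1+n_2}<\min\{1/2,1-\gamma\}.$$
In particular, $n_1<n_2$ and $\gamma n_1<(1-\gamma)n_2$.

Each source broadcasts its string directly in $nn_2$ rounds and its tag in $nn_1$ rounds. The parameters are
$$\lambda=bnn_1,\qquad\lambda'=bnn_2,\qquad B=n(n_1+n_2)+Tn_c.$$
The revealed coordinates are those in intercepted packets, so (A2) holds. Furthermore,
$$\mathbb E\,2^{s(o-u)}=\Big[(1-\gamma+\gamma2^{sb})^{n_1}\big(\gamma+(1-\gamma)2^{-sb}\big)^{n_2}\Big]^n.$$
At $s=0$, the bracket equals $1$ and has derivative $b\ln2\,(\gamma n_1-(1-\gamma)n_2)<0$. For a small fixed $s>0$, (A3) therefore holds with $\rho\to0$ as $n\to\infty$.

Take $\beta=1$. Choose $T$ large and $\zeta$ small, and then choose $n$ so large that
$$\lambda\ge\log Q,\qquad4\rho\le\zeta,\qquad\nu\lambda/B\ge\theta,\qquad\Delta\le(1-\sqrt\epsilon)/2.$$
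Lemmas 1, 3, and 4 give $\eta$-healing and $\epsilon$-protection. Each agent tracks at most $N$ sources, so (4) bounds its memory by $O(\log k)$. ∎
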